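\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[A short proof for band Hankel matrices]{A short proof of the functional central limit theorem for even traces of band Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n\times n$ band Hankel matrices built from independent Brownian motions, with a bandwidth that tends to infinity and is $o(n)$. We give a short, self-contained proof of the theorem of Kiran Kumar and Maurya that the centred and scaled traces of even powers converge to Gaussian processes. One cumulant bound, obtained from Wick's formula and a spanning tree, yields both the Gaussian limit and tightness. We compute the limiting covariance in closed form, correcting the formula stated in the arXiv version of their paper.
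\end{abstract}

\maketitle

\section{Introduction}

A linear eigenvalue statistic of a symmetric matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_n$ is a sum $\sum_i\phi(\lambda_i)$. This note concerns $\phi(x)=x^p$, for which the sum is $\Tr M^p$.

For random Hankel matrices, the limiting spectral distribution was obtained by Bryc, Dembo and Jiang \cite{BDJ}, and for their band versions by Basak and Bose \cite{BB} and Liu and Wang \cite{LW}. Liu, Sun and Wang \cite{LSW} proved that traces of even powers have Gaussian fluctuations. Band Toeplitz matrices with Brownian entries were studied by Li and Sun \cite{LS} and by Maurya and Saha \cite{MS}. Kiran Kumar and Maurya \cite{KM} then treated process convergence in the Hankel case. Our purpose is to give a simpler proof of their theorem.

Let $\{a_j(t);t\ge0\}$, $j\in\mathbb Z\setminus\{0\}$, be independent standard Brownian motions, and let $a_0\equiv0$. Given positive integers $b_n$, put
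\[
H_n(t)=\big(a_{n+1-i-j}(t)\,\mathbf 1_{\{|n+1-i-j|\le b_n\}}\big)_{i,j=1}^n,
\qquad A_n(t)=\frac{H_n(t)}{\sqrt{b_n}}.
\]
Thus $H_n(t)$ is the band Toeplitz matrix with entries $a_{i-j}(t)$, with its rows in reverse order. The statistics of interest are
\begin{equation}\label{eq:w}
w_p(t)=\frac{\sqrt{b_n}}{n}\big(\Tr A_n(t)^p-\E\Tr A_n(t)^p\big).
\end{equation}
The inputs are listed in \cite{KM} only for $j\ge0$. The argument there treats $a_j$ and $a_{-j}$ as independent, as we do, but we also cover the other possible convention, $a_{-j}=a_j$.

Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and set
\[
\gamma_m=\Prob\big(|U_1+\dots+U_{2m-1}|\le1\big).
\]
For example, $\gamma_1=1$ and $\gamma_2=2/3$. We write $\stackrel{\mathcal D}{\to}$ for weak convergence in $C[0,\infty)$ with the topology of locally uniform convergence. Joint convergence refers to the product topology.

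\begin{theorem}\label{thm:main}
Assume that $b_n\to\infty$ and $b_n=o(n)$. Then, jointly for all even $p\ge2$,
\[
\{w_p(t);t\ge0\}\stackrel{\mathcal D}{\to}\{W_p(t);t\ge0\}.
\]
The processes $W_p$ are centred and jointly Gaussian, and for $k,l\ge1$ and $0\le s\le t$,
\begin{equation}\label{eq:cov}
\Cov[W_{2k}(s),W_{2l}(t)]
=2^{k+l}\sum_{m=1}^{\min(k,l)}C_m(k,l)\,\gamma_m\,s^{k+m}t^{l-m},
\end{equation}
where $C_m(k,l)=k!\,l!\binom km\binom lm$.

If instead $a_1,a_2,\dots$ are independent and $a_{-j}=a_j$, the same holds with
\begin{equation}\label{eq:sym}
C_m(k,l)=\binom{2k}{2m}\binom{2l}{2m}(2m)!\,(2k-2m-1)!!\,(2l-2m-1)!!,
\end{equation}
where $(-1)!!=1$.
\end{theorem}

This is \cite[Theorem 1]{KM} with a corrected covariance. The correction is necessary: formula (4) of that paper gives $\Var W_2(1)=16$, whereas a direct computation gives $4$, or $8$ when $a_{-j}=a_j$. Remark \ref{rem:compare} has the details. All references to \cite{KM} are to the arXiv version of April 2021.

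The proof in \cite{KM} has three separate parts. The covariance is computed with a reduction map on index vectors, three families of partitions with their integrals, and the limiting spectral distribution. Higher moments are referred to \cite{LS}, which relies on the cluster estimate \cite[Lemma 5.3]{LSW}. Tightness takes a further case analysis. Recently Kiran Kumar, Maurya and Saha \cite{KMS26} proved process convergence for general patterned matrices, including band matrices with $\lim b_n/n>0$. They use the classification of partitions in \cite{KMS24} and a separate count for tightness. At a fixed time, second order Poincar\'e inequalities give another route to normality for Gaussian Toeplitz and Hankel matrices \cite{Ch,AS}, but they do not identify the limiting variance.

Our starting point is a heuristic from the proof of \cite[Lemma 5.3]{LSW}: connecting $r$ traces ought to cost $r-1$ free indices. As noted there, some connections can be redundant when terms are sorted by which indices coincide. We sort the terms by Wick pairings instead. Each pair carries its own index, whether or not that index equals another one, and a spanning tree then proves the heuristic. The resulting bound, Lemma \ref{lem:key}, gives both normality and tightness. The tools are classical. Connected pairings go back to Leonov and Shiryaev \cite{LeSh}, and they are used to prove central limit theorems in, for example, \cite{BM,MiSp}. The tree argument is the usual count of independent flows on a graph.

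The trace expansion also gives a quick proof of the other theorem of \cite{KM}, their Theorem 3 on odd powers. Finer results on odd powers are in \cite{KMS25}.

\begin{theorem}\label{thm:odd}
Let $p$ be odd. Define $w_p$ by \eqref{eq:w}, under either convention, with the Brownian motions replaced by independent centred real variables $x_j$ such that $\sup_j\E x_j^{2p}<\infty$. Then $\E w_p^2=O(b_n/n^2)$. In particular, $w_p\to0$ in distribution if $b_n=O(n)$.
\end{theorem}

Section \ref{sec:prelim} contains the trace formula and the two standard results that we use. The cumulant bound is proved in Section \ref{sec:pair}, Theorem \ref{thm:main} in Section \ref{sec:main}, and Theorem \ref{thm:odd} in Section \ref{sec:odd}.

\section{Preliminaries}\label{sec:prelim}

Write $b=b_n$, $[n]=\{1,\dots,n\}$ and $B=\{\pm1,\dots,\pm b\}$. A vector $J=(j_1,\dots,j_p)\in B^p$ is \emph{balanced} if $\sum_{u}(-1)^uj_u=0$. The following trace formula is a form of \cite[Lemma 6.3]{LSW}.

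\begin{lemma}\label{lem:trace}
For even $p$ there are deterministic numbers $c_J\in[0,1]$, not depending on $t$, such that $c_J\ge1-2pb/n$ and
\[
\frac1n\Tr H_n(t)^p=\sum_{J\in B^p\ \mathrm{balanced}}c_J\,a_{j_1}(t)\cdots a_{j_p}(t).
\]
\end{lemma}

\begin{proof}
Expand the trace over closed walks $i_0,i_1,\dots,i_p=i_0$ in $[n]$. Put $j_u=n+1-i_{u-1}-i_u$ and $S_u=\sum_{v\le u}(-1)^vj_v$. Only walks with $J\in B^p$ contribute, and a walk is determined by $i_0$ and $J$:
\begin{equation}\label{eq:walk}
i_u=i_0-S_u\quad(u\text{ even}),\qquad
i_u=n+1-(i_0-S_u)\quad(u\text{ odd}).
\end{equation}
So it closes exactly when $S_p=0$. Let $c_J$ be the proportion of $i_0\in[n]$ for which every $i_0-S_u$ lies in $[n]$. The lower bound follows from $|S_u|\le pb$.
\end{proof}

The joint cumulants $\kappa$ of random variables with finite moments are defined recursively by
\begin{equation}\label{eq:mc}
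\E[Y_1\cdots Y_r]=\sum_\sigma\prod_{S\in\sigma}\kappa(Y_i:i\in S),
\end{equation}
where $\sigma$ runs over the partitions of $[r]$. They are multilinear, and those of order at least two do not change when constants are added to the variables. The second cumulant is the covariance.

Suppose that $[2d]$ is divided into nonempty \emph{rows} $V_1,\dots,V_r$ of even size. A partition $\pi$ of $[2d]$ into pairs defines a multigraph whose vertices are the rows: each pair $\{u,v\}$ is an edge from the row of $u$ to the row of $v$. We call $\pi$ \emph{connected} if this multigraph is connected.

\begin{result}[Wick's formula; see \cite{Ja,LeSh}]\label{res:wick}
Let $g_1,\dots,g_{2d}$ be centred jointly Gaussian variables, not necessarily distinct. Then $\E[g_1\cdots g_{2d}]$ is the sum of $\prod_{\{u,v\}\in\pi}\E[g_ug_v]$ over all pair partitions $\pi$ of $[2d]$. Consequently,
\[
\kappa\Big(\prod_{u\in V_1}g_u,\dots,\prod_{u\in V_r}g_u\Big)
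=\sum_{\pi\ \mathrm{connected}}\ \prod_{\{u,v\}\in\pi}\E[g_ug_v].
\]
\end{result}

The second formula follows from the first by induction on $r$, since sorting the pair partitions by their connected components gives the recursion \eqref{eq:mc}.

\begin{result}[Kolmogorov's criterion; {\cite[Theorem I.4.3]{IW}}]\label{res:kol}
Let $Y_n$ be continuous processes with $Y_n(0)=0$. Suppose that for each $\tau>0$ there is $M_\tau$ such that $\E|Y_n(t)-Y_n(s)|^4\le M_\tau(t-s)^2$ for all $n$ and all $s,t\in[0,\tau]$. Then $(Y_n)$ is tight in $C[0,\infty)$.
\end{result}

Tightness of each coordinate implies tightness in a countable product, and a tight sequence of processes converges weakly if its finite dimensional distributions converge. Since $w_p$ is continuous and $w_p(0)=0$, Theorem \ref{thm:main} reduces to the next two propositions, in which its hypotheses are in force.

\begin{proposition}\label{prop:fdd}
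For even $p_1,\dots,p_h\ge2$ and times $t_1,\dots,t_h\ge0$, the vector $(w_{p_1}(t_1),\dots,w_{p_h}(t_h))$ converges in distribution to a centred Gaussian vector with covariances given by \eqref{eq:cov}.
\end{proposition}

\begin{proposition}\label{prop:tight}
For even $p\ge2$ and $\tau>0$, there is a constant $M_{p,\tau}$ such that
\[
\E|w_p(t)-w_p(s)|^4\le M_{p,\tau}(t-s)^2
\quad\text{for all $n$ and all }0\le s\le t\le\tau.
\]
\end{proposition}

Until Subsection \ref{sec:sym}, the processes $a_j$, $j\ne0$, are all independent.

\section{Pair partitions and a cumulant bound}\label{sec:pair}

For a time interval $I=(s,t]$, write $|I|=t-s$ and $a_j(I)=a_j(t)-a_j(s)$. Then
\begin{equation}\label{eq:bm}
\E[a_j(I)a_{j'}(I')]=\delta_{j,j'}\,|I\cap I'|\qquad(j,j'\in B).
\end{equation}
To treat values and increments of $w_p$ together, we give each factor its own interval. For even $p$, let
\begin{equation}\label{eq:X}
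X(I_1,\dots,I_p)=b^{(1-p)/2}\sum_{J\in B^p\ \mathrm{balanced}}c_J\,a_{j_1}(I_1)\cdots a_{j_p}(I_p).
\end{equation}
By Lemma \ref{lem:trace}, $w_p(t)=X-\E X$ when all the intervals equal $(0,t]$.

Take variables $X_1,\dots,X_r$ of the form \eqref{eq:X}, whose degrees add up to $2d$. List their intervals one after another as $I_1,\dots,I_{2d}$, and let the row $V_i$ consist of the positions that belong to $X_i$.

A \emph{labelling} of a pair partition $\pi$ of $[2d]$ assigns an element of $B$ to each pair. Different pairs may receive the same label. Write $j_u$ for the label of the pair containing $u$, and let $N(\pi)$ be the number of labellings that satisfy
\begin{equation}\label{eq:rows}
\sum_{u\in V_i}(-1)^uj_u=0,\qquad i=1,\dots,r.
\end{equation}
Multilinearity, Result \ref{res:wick} and \eqref{eq:bm} give the exact formula
\begin{equation}\label{eq:exact}
\kappa(X_1,\dots,X_r)=b^{r/2-d}\sum_{\pi\ \mathrm{connected}}\theta_\pi\,N(\pi)\prod_{\{u,v\}\in\pi}|I_u\cap I_v|.
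\end{equation}
Here $\theta_\pi$ is the average of $c_{J_1}\cdots c_{J_r}$, with $J_i=(j_u)_{u\in V_i}$, over the labellings counted by $N(\pi)$. We put $\theta_\pi=1$ if there are none. By Lemma \ref{lem:trace} and $b=o(n)$, we have $0\le\theta_\pi\le1$ and $\theta_\pi\to1$.

\begin{lemma}\label{lem:key}
There is a constant $K_d$, depending only on $d$, such that
\[
|\kappa(X_1,\dots,X_r)|\le K_d\,b^{1-r/2}\prod_{u=1}^{2d}|I_u|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be connected. Choose $r-1$ of its pairs that form a spanning tree on the rows, and label the other $d-r+1$ pairs arbitrarily. At a leaf of the tree, equation \eqref{eq:rows} contains exactly one unknown label, with coefficient $\pm1$, and so determines it. Remove that leaf and repeat. All the labels on the tree are determined in this way, so
\[
N(\pi)\le(2b)^{d-r+1}.
\]
Insert this bound and $|I_u\cap I_v|\le|I_u|^{1/2}|I_v|^{1/2}$ in \eqref{eq:exact}. The lemma follows with $K_d=2^d(2d-1)!!$.
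\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Proof of Proposition \ref{prop:fdd}}\label{sec:fdd}

The variables $w_p(t)$ are centred, and by Lemma \ref{lem:key} their joint cumulants of order $r\ge3$ tend to zero. It therefore suffices to show that their covariances tend to \eqref{eq:cov}. Indeed, by \eqref{eq:mc} all joint moments then converge to those of the Gaussian vector, and the method of moments applies.

Let $s\le t$. Apply \eqref{eq:exact} to $\Cov[w_{2k}(s),w_{2l}(t)]$, so that $r=2$, $d=k+l$, and the prefactor is $b^{1-d}$. For each connected $\pi$, \eqref{eq:rows} consists of two linear equations in the $d$ labels. If they are linearly independent, then $N(\pi)\le(2b)^{d-2}$, and $\pi$ contributes $O(1/b)$.

Call a pair \emph{internal} if it lies in one row, and a \emph{cross pair} otherwise. There is at least one cross pair, and its label has coefficient $\pm1$ in both equations. The label of an internal pair $\{u,v\}$ has coefficient $(-1)^u+(-1)^v$ in the equation of its own row and $0$ in the other. Hence the equations are dependent exactly when
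\begin{enumerate}
\item[(a)] every internal pair joins an odd position to an even one, and
\item[(b)] $(-1)^{u+v}$ has the same value for all cross pairs $\{u,v\}$.
\end{enumerate}

By (a), the cross pairs of such a partition occupy $m$ odd and $m$ even positions in each row, for some $1\le m\le\min(k,l)$. Choose these positions, then the internal pairs, then the sign in (b) and the cross pairs. The number of partitions obtained is
\[
\binom km^2\binom lm^2\cdot(k-m)!\,(l-m)!\cdot2\,(m!)^2=2\,C_m(k,l).
\]
For each of them, the product of interval lengths in \eqref{eq:exact} is
\[
s^{k-m}\,s^{2m}\,t^{l-m}=s^{k+m}t^{l-m}.
\]

For these partitions, \eqref{eq:rows} says only that one cross label is a signed sum of the other $2m-1$. The remaining $d-1$ labels are arbitrary, provided that this sum lies in $B$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $B$. Since $B=-B$,
\[
\frac{N(\pi)}{(2b)^{d-1}}=\Prob\big(0<|\xi_1+\dots+\xi_{2m-1}|\le b\big)\longrightarrow\gamma_m,
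\]
because $\xi_i/b\to U_i$ in distribution and $U_1+\dots+U_{2m-1}$ has a density. Thus each of the $2C_m(k,l)$ partitions contributes $2^{k+l-1}\gamma_ms^{k+m}t^{l-m}$ in the limit. Summing over $m$ gives \eqref{eq:cov}. \qed

\subsection{Proof of Proposition \ref{prop:tight}}

Let $D=w_p(t)-w_p(s)$. Changing $s$ to $t$ in one factor at a time shows that $D$ is the centred version of
\[
\sum_{h=1}^pX\big(\underbrace{(0,s],\dots,(0,s]}_{h-1},\ (s,t],\ \underbrace{(0,t],\dots,(0,t]}_{p-h}\big).
\]
Each term has one interval of length $t-s$ and $p-1$ intervals of length at most $\tau$. By multilinearity and Lemma \ref{lem:key}, the $r$th cumulant of $D$ satisfies
\[
|\kappa_r(D)|\le K_{pr/2}\,p^r\big(\tau^{p-1}(t-s)\big)^{r/2}\qquad(r\ge2).
\]
Therefore $\E D^4=\kappa_4(D)+3\kappa_2(D)^2\le M_{p,\tau}(t-s)^2$. \qed

\subsection{The convention $a_{-j}=a_j$}\label{sec:sym}

In this case $\delta_{j,j'}$ in \eqref{eq:bm} becomes $\delta_{j,j'}+\delta_{j,-j'}$. So \eqref{eq:exact} has an additional sum over a sign $\varepsilon=\pm1$ for each pair $\{u<v\}$, where $j_u$ is the label of the pair and $j_v=\varepsilon j_u$. The tree argument is unchanged, and $K_d$ is multiplied by $2^d$. Only the count of partitions in the covariance needs to be redone.

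The two equations are now dependent exactly when $\varepsilon(-1)^{u+v}$ equals $-1$ on the internal pairs and is constant on the cross pairs. Every connected $\pi$ has exactly two such choices of signs. Its number of cross pairs is even, say $2m$, and \eqref{eq:sym} is the number of pair partitions with $2m$ cross pairs. There are therefore again $2C_m(k,l)$ terms, each with the limit found in Subsection \ref{sec:fdd}. Theorem \ref{thm:main} is proved. \qed

\begin{remark}
For independent inputs, \eqref{eq:cov} shows that the limit can be realised as
\[
W_{2k}(t)=2^kk!\sum_{m=1}^k\binom km\sqrt{\gamma_m}\;t^{k-m}\beta_m(t^{2m}),
\]
where $\beta_1,\beta_2,\dots$ are independent standard Brownian motions.
\end{remark}

\begin{remark}\label{rem:compare}
For $s\le t$, the covariance of $W_p(s)$ and $W_q(t)$ is stated in \cite[(4)]{KM} as
\begin{equation}\label{eq:old}
2^{\frac{p+q}2}\sum_{r=2,4,\dots,q}\binom qr s^{\frac{p+r}2}(t-s)^{\frac{q-r}2}R(p,r)\,\Gamma\Big(\frac{q-r}2+1\Big),
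\end{equation}
where $R(p,r)$ is a weighted count of partitions. In $R(2,2)$, the partitions $\{\{1,4\},\{2,3\}\}$ and $\{\{1,3\},\{2,4\}\}$ have weight one and $\{\{1,2,3,4\}\}$ has weight two. So \eqref{eq:old} gives $\Var W_2(1)=16$. But for $b\le n$,
\[
w_2(1)=\frac1{\sqrt b}\sum_{j\in B}\Big(1-\frac{|j|}n\Big)\big(a_j(1)^2-1\big).
\]
Its variance tends to $4$ for independent inputs and to $8$ when $a_{-j}=a_j$, in agreement with Theorem \ref{thm:main}.

For independent inputs, \eqref{eq:old} becomes correct when $\binom qr$ is replaced by $\binom{q/2}{r/2}^2$ and $R(p,r)$ by $\sum_{m\ge1}C_m(p/2,r/2)\gamma_m$. To see this, expand $t^{l-m}=(s+(t-s))^{l-m}$ in \eqref{eq:cov} and use
\[
l!\binom lm\binom{l-m}{h-m}=\binom lh^2(l-h)!\;h!\binom hm,\qquad h=r/2.
\]
\end{remark}

\section{Proof of Theorem \ref{thm:odd}}\label{sec:odd}

For odd $p$, the walk \eqref{eq:walk} closes exactly when $2i_0=n+1+S_p$. Each $J\in B^p$ therefore comes from at most one closed walk, and
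\[
\Tr H_n^p=\sum_{J\in B^p}\eta_Jx_J,\qquad \eta_J\in\{0,1\},\quad x_J=x_{j_1}\cdots x_{j_p}.
\]
By H\"older's inequality, $|\E[x_Jx_{J'}]|\le\sup_j\E x_j^{2p}$. This expectation vanishes if some absolute value occurs only once among the $2p$ entries of $(J,J')$. The other pairs $(J,J')$ involve at most $p$ distinct absolute values, so there are $O(b^p)$ of them. Hence
\[
\E w_p^2\le\frac{b^{1-p}}{n^2}\,\E\big(\Tr H_n^p\big)^2=O(b/n^2),
\]
as claimed. \qed

\end{document}
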